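# On the Coherence of Large-Scale Networks with Unreliable Sensors: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of double integrators with relative position measurements can be kept coherent by integrating perfect measurements of absolute velocity. We determine how reliable the sensors must be for coherence to remain possible. In each sampling period, every agent reads its own displacement and every link reads a spacing. These readings are independently exact with probabilities $p>0$ and $q>0$. Otherwise they are lost, or silently corrupted by zero-mean, finite-variance errors with an almost everywhere continuous density. We prove that a variance bound valid for all connected networks is achievable if and only if $p+q\ge1$. Below this threshold, the optimal variance of a string of $N$ agents has order $\log N$, even under centralized nonlinear control. At and above it, a nonlinear controller using reliable but delayed messages between neighbors achieves bounded variance on every connected graph. For $p+q>1$, a bounded number of real registers per agent suffices. If Gaussian noise of size $\varepsilon$ is added to all readings, the optimal variance of a string always has order $\log N$, and its coefficient vanishes with $\varepsilon$ exactly when $p+q\ge1$.

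## I. Introduction

A controlled network is called *coherent* if the variance of each agent's deviation from the network average stays bounded as the network grows. Bamieh et al. [2] showed that static, spatially invariant local feedback cannot make a long vehicle formation coherent without absolute position measurements. Tegling and Sandberg [1] found a way around this. Their distributed averaging PI (DAPI) controller integrates absolute velocity measurements and has bounded variance on every connected graph.

That result relies on perfect dead reckoning. Among the lattice controllers with one internal state studied in [3], only those with noiseless absolute measurements improve on static feedback. White measurement noise makes the variance under DAPI control grow with network size again [4]. These results concern particular linear controllers. They leave open whether *any* controller can make a large network coherent with imperfect sensors. Unreliable channels and communication delays were also raised as open problems in [1].

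We answer this question for sensors that fail at random. Let $p>0$ and $q>0$ be the probabilities that an odometer reading and a spacing reading are exact. Faults are independent, and a corrupted reading carries no warning. Under Assumption 1 below, coherence can be achieved uniformly over all connected graphs if and only if

$$p+q\ge 1. \tag{1}$$

Necessity holds on strings for all controllers, including centralized and nonlinear ones (Theorem 1). Sufficiency holds with reliable neighbor-to-neighbor communication and any fixed delay, and it includes the case of equality (Theorem 2). For $p+q>1$, the number of real values stored and transmitted by each agent can be bounded independently of the network (Theorem 3). When both sensor types can be corrupted, controllers that are linear in the readings cannot make a string coherent (Corollary 1). When all readings also contain small Gaussian noise, bounded variance on strings is impossible, but (1) decides whether reducing that noise can make the logarithmic growth arbitrarily slow (Theorem 4).

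This threshold differs from the critical arrival probability in Kalman filtering with intermittent observations [5], which concerns the stability of a fixed system. Here every finite network can be given finite variance, and the transition is in its scaling.

The closest work concerns estimation from relative measurements. The use of flows as estimators comes from [6], and space-time measurement graphs appear in [7]. Abbe et al. [8] found logarithmic least-squares error on planar grids, proved that planar phase synchronization is impossible with smooth noise, and used percolation to rule out recovery at high noise. That a consistent cycle almost surely contains no continuously distributed outlier is also known; see [9]. The idea that contracting the clusters of critical percolation makes the plane transient appears in [10], in work with Gurel-Gurevich and Kozma. In our problem the clusters are hidden, only their circuits can be certified, and every agent must act causally on delayed data for an unlimited time. Other borrowed techniques are credited where they are used.

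Section II describes the model. Section III proves the limitation, and Section IV constructs the controllers. Section V treats background noise, and Section VI concludes.

## II. Preliminaries

### A. Notation

Let $\mathcal G$ be a connected undirected graph with $N\ge2$ agents and graph distance $d(i,j)$. We call its edges *links*. The *string* is the path graph.

The *space-time graph* has vertices $(i,t)$, where $i$ is an agent and $t=0,1,2,\dots$. For $t\ge1$ it has a *vertical edge* from $(i,t-1)$ to $(i,t)$ for every agent, and a *horizontal edge* from $(i,t)$ to $(j,t)$ for every link, with a fixed orientation. For a function $f$ on the vertices, $\nabla f(e)$ is its increment along $e$. The part of this graph over a path in $\mathcal G$ is a *strip*, which we view as a subgraph of $\mathbb Z^2$. A *circuit* is a simple closed path in a strip.

We write $\|X\|=(\mathbb EX^2)^{1/2}$. The positive constants $c,C$ may change from line to line. They depend only on the sensor model and the communication delay.

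### B. Problem set-up

As in [1], the deviations from the desired trajectory obey

$$dx_i=v_i\,dt,\qquad dv_i=u_i\,dt+dW_i, \tag{2}$$

with independent standard Brownian motions $W_i$. We take $x(0)=v(0)=0$.

Each space-time edge $e$ carries one reading of $\nabla x(e)$. On a vertical edge this is the *odometer reading* $\int_{t-1}^t v_i$. On a horizontal edge it is the *spacing reading* $x_j(t)-x_i(t)$, delivered to both agents.

**Assumption 1 (Sensor faults).** Each reading independently has one of three statuses:

- *exact*: the value $\nabla x(e)$ is received;
- *corrupted*: the value $\nabla x(e)+\xi_e$ is received;
- *lost*: nothing is received.

Odometer readings are exact with probability $p$, and spacing readings with probability $q$. The errors $\xi_e$ have mean zero, finite variance, and a density that is continuous almost everywhere. The status probabilities and error densities depend only on the sensor type. All statuses, errors and disturbances are independent. The agents are not told which received readings are corrupted.

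We denote the collection of statuses by $\omega$.

A *controller* chooses an integrable input on each interval $[t,t+1)$ as a measurable function of the readings received by time $t$. It may be centralized, nonlinear, time-varying and designed for the given graph. For an integer delay $\tau\ge1$, it is *$\tau$-distributed* if the input of agent $i$ on $[t,t+1)$ uses only readings on edges contained in

$$K(i,t)=\{(j,s):\ s\le t-\tau d(i,j)\}.$$

These readings can be supplied by reliable messages that take $\tau$ periods per link.

It is convenient to separate disturbances from inputs. Write

$$x_i=h_i+g_i,\qquad h_i(t)=\int_0^tW_i(s)\,ds,\qquad \ddot g_i=u_i .$$

Subtracting $\nabla g$ turns each reading into a *converted reading* of $\nabla h$, which does not depend on the controller. By induction on time, raw and converted readings determine each other. For a $\tau$-distributed controller this also holds within each $K(i,t)$, because $(j,s)\in K(i,t)$ implies $K(j,s)\subseteq K(i,t)$.

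**Example 1 (Vehicle platoon).** Each vehicle in a string has a wheel odometer and a radar. Wheel slip corrupts the displacement measured over one period. The radar may miss its target or return a false echo. No vehicle has access to its absolute position.

### C. Performance metric

With $\bar x=\frac1N\sum_i x_i$, the per-agent variance is

$$V_N=\limsup_{t\to\infty}\frac1N\sum_i\|x_i(t)-\bar x(t)\|^2=\limsup_{t\to\infty}\frac1{2N^2}\sum_{i,j}\|x_i(t)-x_j(t)\|^2. \tag{3}$$

The limit superior is over real times. Coherence means that $V_N$ is bounded independently of $N$.

### D. Facts from percolation

Let the vertical and horizontal edges of $\mathbb Z^2$ be open independently with probabilities $a,b\in(0,1)$. The critical line is $a+b=1$ [11]. We use two published facts; see [12, Theorems 1.1 and 1.3, and the statement following Theorem 1.1].

**(P1)** If $a+b<1$, the radius of the open cluster of a vertex has an exponential tail.

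**(P2)** If $a+b=1$, all sufficiently large rectangles of a fixed aspect ratio have open crossings in both directions with probability bounded away from zero.

By (P2) and the Harris–FKG inequality, every large dyadic annulus contains a surrounding open circuit with probability bounded away from zero. Disjoint annuli are independent. If $p,q>0$ and $p+q\ge1$, the exact edges dominate the critical model with $(a,b)=(p,q)/(p+q)$. Hence there is $\beta\in(0,1)$ such that, for every edge $e$ of $\mathbb Z^2$,

$$\mathbb P\{\text{no exact circuit within distance }\rho\text{ of }e\text{ surrounds }e\}\le C(1+\rho)^{-2\beta}. \tag{4}$$

## III. Limitations below the threshold

**Theorem 1.** Let Assumption 1 hold with $p,q\ge0$ and $p+q<1$. On the string of $N$ agents, every controller has

$$V_N\ge c\log N .$$

*Proof.* We construct a deformation of the trajectories that changes no reading, and apply a Cramér–Rao argument to it. Making the deformation constant on subcritical clusters is an idea from [13].

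Choose $\delta>0$ with $p+q+2\delta<1$. Let $f$ be either error density. Its infima over dyadic intervals define step functions that increase to $f$ almost everywhere. Hence there is a smooth, compactly supported $\chi$ with $\chi^2\le f$ and $\int\chi^2\ge1-\delta$. We generate each error by a coin toss. With probability $\int\chi^2$ it is *smooth*, and is drawn from the normalized density $\chi^2$. Otherwise it is drawn from the remainder. The smooth density has finite Fisher information $4\int(\chi')^2/\int\chi^2$.

Call an edge *open* if its reading is exact or has a non-smooth error. Edges are open independently, with probabilities at most $p+\delta$ and $q+\delta$. By (P1), the radius $\rho_z$ of the open cluster of a vertex $z$ satisfies $\|\rho_z\|\le C$.

Fix agents $i,j$ with $n=|i-j|\ge2$, an integer $t\ge n$, and $z_0=(i,t)$. Define

$$\phi_0(z)=\max\Big\{0,\ \log\frac{n}{1+|z-z_0|}\Big\},$$

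and let $\phi(z)$ be the minimum of $\phi_0$ over the open cluster of $z$. Then $\phi$ has finite support and vanishes at $(j,t)$ and at time zero. Its increment is zero on every open edge. Moreover,

$$0\le\phi_0(z)-\phi(z)\le\frac{\rho_z}{1+|z-z_0|}.$$

It follows that

$$\mathbb E\phi(z_0)\ge\log n-C,\qquad \mathbb E\sum_e(\nabla\phi(e))^2\le\!\!\sum_{|z-z_0|\le n+1}\frac{C}{(1+|z-z_0|)^2}\le C\log n. \tag{5}$$

Let $\psi(r)=3r^2-2r^3$, so that $\psi'(0)=\psi'(1)=0$ and $\int_0^1(\psi'')^2=12$. For the vertical edge $e$ ending at $(k,s)$, put

$$\zeta_e=12^{-1/2}\int_{s-1}^s\psi''(r-s+1)\,dW_k(r).$$

These are independent standard normal coordinates of the disturbance. For $\alpha\in\mathbb R$, add $\alpha\sqrt{12}\,\nabla\phi(e)$ to each $\zeta_e$, and subtract $\alpha\nabla\phi(e)$ from each smooth error.

The first change adds $\alpha\phi$ to $h$ at integer times. The second cancels its effect on all received readings on edges that are not open. Thus no converted reading changes, and neither does the input. The variable $Z=x_i(t)-x_j(t)$ therefore increases by exactly $\alpha\phi(z_0)$.

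Condition on the statuses, the coin tosses and all randomness other than the finitely many shifted coordinates. These coordinates have a smooth, rapidly decreasing product density. Let $\Sigma$ be minus its logarithmic derivative in the direction of the shift. Its terms are independent and centered, so

$$\mathbb E\Sigma^2\le C\,\mathbb E\sum_e(\nabla\phi(e))^2 .$$

We may assume $\|Z\|<\infty$. Since $Z$ is affine on each line in the shift direction, integration by parts along these lines gives $\mathbb E[Z\Sigma]=\mathbb E\phi(z_0)$. The Cauchy–Schwarz inequality and (5) now give $\|Z\|^2\ge c\log n$ for large $n$.

A fixed fraction of the pairs in (3) have $n\ge N/2$, which proves the claim for large $N$. For the remaining $N$, the disturbance in the latest period alone gives $V_N\ge(N-1)/(3N)$. ∎

**Remark 1.** The deformation changes neither $\omega$ nor the velocities at integer times. The bound therefore holds even if the controller is told all statuses and receives exact samples of every absolute velocity.

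**Corollary 1.** Suppose that both sensor types are corrupted with positive probability. Consider a controller that, for each pattern of lost readings, is linear in the received readings. On the string it has $V_N\ge c\log N$, whatever the values of $p$ and $q$.

*Proof.* Given the losses, the errors of the received readings are independent and centered, with positive variance. Replacing them by Gaussian errors of the same variance leaves $V_N$ unchanged. Theorem 1 then applies with $p=q=0$. ∎

## IV. Distributed control at and above the threshold

From now on, $p,q>0$.

### A. Reduction to estimation

We first fill in the lost readings. If the reading on $e$ is received, let $Y_e$ be its converted value. A lost vertical reading is replaced by the value of $Y$ on the edge below it. A lost horizontal reading from $i$ to $j$ at time $t$ is replaced by the value one period earlier plus $Y_j(t)-Y_i(t)$. Here $Y_i(t)$ is the value on the vertical edge ending at $(i,t)$. Both recursions start from zero at time zero.

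The values of $Y$ in $K(i,t)$ can be computed from the readings in $K(i,t)$. Their errors $\eta=Y-\nabla h$ vanish on exact edges.

**Lemma 1.** In any strip there are functions $M_e\ge0$ of $\omega$, with $\|M_e\|\le C$, such that

$$\mathbb E\Big[\Big(\sum_ea_e\eta_e\Big)^2\,\Big|\,\omega\Big]\le\sum_eM_ea_e^2$$

for all finitely supported coefficients $a_e$ that depend only on $\omega$.

*Proof.* See Appendix. ∎

Coherence does not require accurate estimates of position. It suffices that all agents make nearly the same error.

**Lemma 2.** Let $\hat h_i(t)$ be computed from the readings in $K(i,t)$, and put $\tilde h=\hat h-h$. Suppose that

$$\|\tilde h_i(t)-\tilde h_j(s)\|^2\le B \tag{6}$$

for all $i,j$ and all large integers $s,t$ with $|s-t|\le1$. Then the $\tau$-distributed controller

$$u_i=-\big(\hat h_i(t)+g_i(t)\big)-\tfrac32\big(Y_i(t)+\dot g_i(t)\big)\quad\text{on }[t,t+1) \tag{7}$$

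has $V_N\le C(1+B)$. The same bound holds for $\|v_i\|^2$ and $\|u_i\|^2$ at all large times.

*Proof.* The input equals $-x_i(t)-\frac32v_i(t)-\tilde h_i(t)-\frac32(Y_i(t)-W_i(t))$. The last term has bounded norm by Lemma 1. The sampled closed-loop matrix is

$$\begin{bmatrix}1/2&1/4\\-1&-1/2\end{bmatrix},$$

whose square is zero. On $[t,t+1)$, each of $x_i,v_i,u_i$ is therefore a term of bounded norm plus a linear combination of $\tilde h_i(t),\tilde h_i(t-1),\tilde h_i(t-2)$. The coefficients are bounded and independent of $i$, so (3) and (6) bound $V_N$. For $v_i$ and $u_i$ the three coefficients sum to zero, because a constant estimation error only shifts the rest position. Thus (6) bounds these variables too. ∎

### B. Coherence up to and including the threshold

A *flow* is a finitely supported function $\theta$ on the oriented edges. The sum $\langle\theta,\nabla h\rangle=\sum_e\theta_e\nabla h(e)$ depends on $\theta$ only through its divergence, and $\langle\theta,Y\rangle$ estimates it. We will move as much of the flow as possible onto readings that are known to be exact.

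Call a circuit *consistent* if all its readings are received and the signed sum of $Y$ around it is zero. If a received circuit contains a corrupted reading, this sum has a density. Almost surely, then, the consistent circuits are precisely the exact ones. The agents can identify them, and they depend only on $\omega$.

**Lemma 3.** Let $\theta$ be a flow in a strip. Consider finitely many circuits, none of which has a source or sink of $\theta$ strictly inside it. There is a flow $\theta'$ with the same divergence and the following property. On an edge belonging to none of the circuits, $\theta'=0$ if the edge lies inside one of them, and $\theta'=\theta$ otherwise.

*Proof.* Treat the circuits in a fixed order. For each circuit, delete the current flow on the edges strictly inside it. The divergence of the deleted flow is supported on the circuit and sums to zero. Restore it by a flow along the circuit. An edge belonging to no circuit is changed only by deletion. ∎

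**Lemma 4.** Let $i=i_0,\dots,i_n$ be a path in $\mathcal G$ with $n\ge1$. Let $j\in\{i_0,i_n\}$ and $t\ge2\tau n$. From the readings in $K(i,t)$ one can estimate

$$h_i(t)-h_j(t-2\tau n)$$

with mean square error at most $C\log(n+1)$. If $p+q\ge1$, the bound improves to $C$.

*Proof.* In the strip over the path, consider the triangle

$$\Delta=\{(k,s):\ k\ge0,\ \ t-\tau n\le s\le t-\tau k\}\subseteq K(i,t).$$

We send a unit flow from its apex $(0,t)$ to the uniform distribution on its base, using a version of the Pólya urn flow [14]. At the start of stage $r=0,\dots,n-1$, the mass is uniform on columns $0,\dots,r$ at time $t-\tau r$. Move it down $\tau$ steps, and then horizontally so that it becomes uniform on columns $0,\dots,r+1$. The horizontal flow from $k$ to $k+1$ is $(k+1)/((r+1)(r+2))$.

Stage $r$ thus uses $(\tau+1)(r+1)$ edges, each with $|\theta_e|\le1/(r+1)$. The quantity $\langle\theta,\nabla h\rangle$ is the average of $h$ over the base minus $h_i(t)$. By Lemma 1, $\langle\theta,Y\rangle$ estimates it with mean square error at most $C\log(n+1)$.

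Now let $p+q\ge1$. All sources and sinks lie on the boundary of the convex set $\Delta$. We may therefore apply Lemma 3 to all consistent circuits in $\Delta$ and use $\langle\theta',Y\rangle$ instead. Since $\eta$ vanishes on these circuits, the error is $\sum\theta_e\eta_e$, summed over the edges that lie neither on nor inside any of them.

Let $\rho_e$ be the distance from $e$ to the boundary of $\Delta$. By Lemma 1, (4) and the Cauchy–Schwarz inequality, the mean square error is at most

$$C\sum_e\theta_e^2(1+\rho_e)^{-\beta}. \tag{8}$$

An edge of stage $r$ in column $k$ has $\rho_e\ge c\min\{k,\,r-k,\,n-1-r\}$. Hence (8) is at most

$$C\sum_{r=0}^{n-1}\Big[(r+1)^{-1-\beta}+(r+1)^{-1}(n-r)^{-\beta}\Big]\le C,$$

where we used $a^{-1}b^{-\beta}\le a^{-1-\beta}+b^{-1-\beta}$.

Finally, repeat the construction in the triangle with the same base and with apex $(j,t-2\tau n)$. This triangle also lies in $K(i,t)$. Subtracting the two estimates eliminates the base average. ∎

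**Theorem 2.** Let Assumption 1 hold with $p,q>0$, and let $\tau\ge1$. Every connected graph has a $\tau$-distributed controller with

$$V_N\le\begin{cases}C,&p+q\ge1,\\ C\log N,&p+q<1.\end{cases}$$

The mean square velocity and input of every agent obey the same bounds at large times.

*Proof.* Let $D$ be the diameter of $\mathcal G$, and let $o$ be an endpoint of a shortest path of length $D$. Then paths of all lengths up to $D$ start at $o$. Put $t_m=2\tau Dm$. Let $B=1$ if $p+q\ge1$, and $B=\log N$ otherwise.

Set $\hat h_o(0)=0$. For $t_m<t\le t_{m+1}$, write $t=t_m+2\tau n+r$ with $0\le r<2\tau$. Define $\hat h_o(t)$ by adding two terms to $\hat h_o(t_m)$: the estimate of $h_o(t_m+2\tau n)-h_o(t_m)$ from Lemma 4, taken as zero if $n=0$, and the last $r$ values of $Y_o$. Then $\|\tilde h_o(t)-\tilde h_o(t_m)\|^2\le CB$. By the triangle inequality,

$$\|\tilde h_o(t)-\tilde h_o(s)\|^2\le CB\qquad\text{for }|t-s|\le2\tau D+1 .$$

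An agent $i$ at distance $n\ge1$ from $o$ adds to $\hat h_o(t-2\tau n)$ the estimate of $h_i(t)-h_o(t-2\tau n)$ from Lemma 4. For $t<2\tau n$ it uses zero. Only readings in $K(i,t)$ are needed, and $\|\tilde h_i(t)-\tilde h_o(t-2\tau n)\|^2\le CB$. Thus (6) holds with bound $CB$, and Lemma 2 applies. ∎

Theorems 1 and 2 establish the threshold (1). They also show that the optimal variance of a string below it has order exactly $\log N$.

**Example 1 (Continued).** Suppose that 90% of the odometer readings are exact. An arbitrarily long platoon can be kept coherent if 10% of the radar readings are exact. With any smaller fraction, no controller can do so.

### C. A controller with bounded memory

The preceding controller uses a data window that grows with the network. Strictly above the threshold, this can be avoided.

**Theorem 3.** Let Assumption 1 hold with $p+q>1$, and let $\tau\ge1$. On every connected graph, the constant bounds of Theorem 2 are attained by a $\tau$-distributed controller in which each agent stores at most $C$ real numbers and each link carries at most $C$ real numbers per period.

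The controller circulates reference frames through the network along certified readings. A station that loses contact starts a new frame, and the older frame prevails whenever two meet. This last rule is in the spirit of extrema-finding on a ring [15]. We describe the controller here and bound its error in the Appendix. Fix a large integer $R$, to be chosen there, and put $S=5\tau R$.

*Stations.* Choose a spanning tree and a longest path $P$ in it, and root the tree at an end of $P$. Trees of bounded diameter are handled in the Appendix, so assume that $P$ is long.

A *host* is an agent whose depth belongs to $\{10R,11R,\dots\}$ and whose subtree contains an agent of depth at least $30R$. Its *segment* consists of the $10R$ links above it. A path of length $\ell$ from the root follows $P$ for at least $\ell/2$ links, since otherwise $P$ would not be longest. Thus all hosts of depth at most $15R$ lie on $P$. Let $n$ be the number of hosts on $P$.

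Every host runs an *ordinary station*, and every host on $P$ also runs a *return station*. Each station $b$ has one upstream station $\pi b$:

- For an ordinary station, $\pi b$ is the ordinary station $R$ levels above. At the top host, it is that host's return station.
- For a return station, $\pi b$ is the next deeper return station. At the deepest host on $P$, it is that host's ordinary station.

The stations on $P$ form a directed ring of length $2n$. Every orbit $b,\pi b,\pi^2b,\dots$ enters this ring within $n$ steps.

*Blocks.* A *site* is a pair $(b,m)$ of a station and a *row* $m\ge0$. Its *block* is the host's segment times the interval $[mS+1,(m+10)S+1]$. Its *core* is the closed rectangle obtained by removing margins of $R$ in space and $S$ in time.

The site is *good* if its block contains a consistent circuit with the core strictly inside. In that case, a fixed rule selects such a circuit and an *anchor* vertex on it. Otherwise the anchor is a fixed corner of the block.

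The *predecessors* of $(b,m)$ are $(\pi^jb,m-1)$ for $j=1,\dots,5$. A site and any predecessor have their blocks in a common strip, offset by at most $5R$ in space and by $S$ in time. If both are good, their circuits intersect. Indeed, the cores overlap, and neither circuit can lie inside the other, because each extends beyond the other's block in time.

*Update.* Each site holds a *label* and an estimate $H(b,m)$ of $h$ at its anchor. Labels are pairs (row, station), ordered lexicographically, so older labels are smaller.

1. **Copy.** If the site is good and has a good predecessor, choose a good predecessor with the smallest label. Copy its label. Add to its estimate the signed sum of $Y$ along a path between the anchors in the union of the two circuits.
2. **Restart.** Otherwise, take the new label $(m,b)$. Add to $H(b,m-1)$ the signed sum of $Y$ along a shortest path between the anchors in the strip.

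All ties are broken by fixed rules. In row zero every site restarts, summing $Y$ vertically from time zero.

*Implementation.* The host performs update $m$ at time $(m+13)S$. By then, the block's readings and the predecessors' states have arrived. An agent of depth at least $30R$ uses the ordinary station of the nearest host on its root path. Every other agent uses the top ordinary station, which is within distance $40R$.

For $(m+21)S\le t<(m+22)S$, agent $i$ forms $\hat h_i(t)$ from this station's $H(b,m)$. It adds the values of $Y$ from the anchor horizontally along the tree to its own column, and then vertically to $(i,t)$. Before time $21S$ it uses zero. It then applies (7).

Each agent stores or relays only a bounded time window of data. These data concern a bounded number of its ancestors and a bounded part of $P$. This gives the stated bounds on memory and communication, regardless of the degrees in $\mathcal G$.

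## V. Impact of background noise

Exact readings are an idealization. We now add an independent $\mathcal N(0,\varepsilon^2)$ error to every received reading, so that $p$ and $q$ become the probabilities of fault-free readings.

**Theorem 4.** Let Assumption 1 hold with $p,q>0$, and add this noise with $0<\varepsilon\le1$. The following statements hold with $c,C$ independent of $\varepsilon$.

1. Every connected graph has a $\tau$-distributed controller with $V_N\le C\log N$. On the string, every controller has $V_N\ge c\varepsilon^2\log N$.
2. If $p+q<1$, every controller on the string has $V_N\ge c\log N$.
3. If $p+q\ge1$, then for each $\delta>0$ there are $\varepsilon_\delta>0$ and $C_\delta$ with the following property. For $\varepsilon\le\varepsilon_\delta$, every connected graph has a $\tau$-distributed controller with
$$V_N\le C_\delta+\delta\log N .$$

*Proof.* See Appendix. ∎

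Below the threshold, more precise sensors cannot reduce the coefficient of $\log N$ past a fixed level. At and above it, they can make the coefficient arbitrarily small.

## VI. Conclusions

Dead reckoning can keep arbitrarily large networks coherent even when every sensor fails at a positive rate. Under Assumption 1 with $p,q>0$, the condition for this to be possible on all connected graphs is $p+q\ge1$. It does not depend on the size of the errors, on the fixed communication delay, or on whether faults are announced. When both sensor types suffer unannounced corruption, nonlinear processing is essential on strings.

The controllers assume reliable communication, real arithmetic and prior knowledge of the graph. We have not determined whether bounded memory suffices when $p+q=1$, or the optimal dependence on $\varepsilon$ in Theorem 4. Faults that are correlated in time also remain to be studied.

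## Appendix

### Proof of Lemma 1

Let $e$ be an edge ending at time $t$. If $e$ is vertical, let $s\le t$ be the last time at which that agent's odometer reading was received. If $e$ is horizontal, let $s\le t$ be the last time at which the spacing reading and both odometer readings were received. Take $s=0$ if there is no such time. Then $\ell_e=t-s$ satisfies $\mathbb P\{\ell_e\ge k\}\le(1-p^2q)^k$.

Given $\omega$, the error $\eta_e$ is a centered linear function of the errors of these sensors during $[s,t]$ and of the agents' Brownian increments during $[s-1,t]$. Here we set $W_i=0$ at negative times.

Two vertical increments of $h_i$ that are $k$ periods apart differ by at most $\sqrt k$ in norm. Each relevant vertical error therefore has conditional norm at most $C+\sqrt{\ell_e}$. A horizontal error is a sum of one sensor error and at most $2\ell_e$ such terms. In both cases the conditional norm is at most $\sigma_e=C(1+\ell_e)^2$.

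The errors $\eta_e$ and $\eta_f$ are conditionally independent if the sup-norm distance between the edges exceeds $\ell_e+\ell_f+4$. Since $2|a_ea_f|\le a_e^2+a_f^2$, the claimed inequality holds with

$$M_e=\sum_f\sigma_e\sigma_f\,\mathbf 1\{\operatorname{dist}(e,f)\le\ell_e+\ell_f+4\}.$$

The norm of a summand decays exponentially in $\operatorname{dist}(e,f)$, and a strip has $O(r^2)$ edges within distance $r$ of $e$. Hence $\|M_e\|\le C$. ∎

### Proof of Theorem 3

We verify (6) with a constant bound. Suppose first that the tree has bounded diameter. The root sums its own values of $Y$. An agent at depth $k$ takes the root's estimate from time $t-\tau k$ and adds the values of $Y$ along the tree and then up its own column. Any two errors in (6) differ by a bounded number of terms $\eta_e$, so Lemma 1 applies. We may therefore assume that $n$ is large.

Let $\tilde H(b,m)$ be the error of $H(b,m)$. A copy uses only exact readings, so *sites with the same label have the same error*. The *lineage* of a site is obtained by repeatedly passing to the site from which its estimate was computed. Almost surely, goodness, anchors, labels and lineages depend only on $\omega$. We show that any two lineages quickly reach a common label.

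**Step 1: Good sites are likely.** If a site is not good, planar duality gives a dual path from its core to the outside of its block that crosses only non-exact edges. These dual edges have probabilities $1-p$ and $1-q$, whose sum is less than one. By (P1) and monotonicity, the probability of such a path is at most $CRSe^{-cR}$. This tends to zero as $R\to\infty$.

**Step 2: Two tracks.** Fix a station $b$ and a row $m\ge8n$. Give the site $(\pi^jb,m-r)$ the coordinates $(j,r)$, and add fictitious good sites for $j<0$. For $j\ge n$, these coordinates are periodic in $j$ with period $2n$.

Call $(j,r)$ *safe* if $(j',r)$ and $(j',r+1)$ are good whenever $|j'-j|\le6$. A *track* is a sequence $\Gamma(0),\dots,\Gamma(7n)$ with increments in $\{1,\dots,5\}$ such that every $(\Gamma(r),r)$ is safe. We seek tracks

$$\Gamma_2(r)=2r+F_2(r),\qquad\Gamma_4(r)=4r-F_4(r),$$

where $F_2,F_4$ are nonnegative integer sequences that change by at most one per step. We use the Lipschitz percolation argument of [16] and describe it for $F=F_2$. The other case is identical.

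Call $(a,r)$ *blocked* if $0\le a\le n$ and $(2r+a,r)$ is not safe. Two blocks are disjoint if their rows differ by more than $10$, or their hosts' depths differ by more than $10R$. Among $2n$ consecutive values of $j$, each depth occurs at most three times. For large $n$, each blocking event therefore shares edges with at most an absolute number of others. Any $k$ blocking events thus include a fixed fraction that are independent. By Step 1, we can fix $R$ so that any $k$ given pairs are all blocked with probability at most $18^{-k}$.

Start from $F\equiv0$ and apply the following moves for as long as possible:

- If $(F(r),r)$ is blocked, increase $F(r)$ by one.
- If $F(r)<F(r')-1$ for an adjacent $r'$, raise $F(r)$ to $F(r')-1$.

The process stops, because $F\le n+1$ throughout. If finally $F(r)=a$, tracing the moves gives a walk from level zero to $(a,r)$. Each step either goes up from a blocked pair, or goes down one level to an adjacent value of $r$. Erase its loops. If $k$ downward steps remain, there are $a+k$ upward steps from distinct blocked pairs, and there are at most $3^{a+2k}$ such walks. Consequently,

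$$\mathbb P\{F(r)=a\}\le\sum_{k\ge0}3^{a+2k}18^{-a-k}=2\cdot6^{-a},\qquad \mathbb P\{F(r)>a\}\le6^{-a}. \tag{9}$$

Let $A(b,m)$ be the event that $F_2,F_4\le n$ everywhere. On this event, both $\Gamma_2$ and $\Gamma_4$ are tracks. Its complement has probability at most $Cn6^{-n}$.

**Step 3: Crossings.** For a sequence $\Gamma$, write $\lambda_\Gamma(r)$ for the label at $(\Gamma(r),r)$. On the non-fictitious part of a track, the update rule gives $\lambda_\Gamma(r)\le\lambda_\Gamma(r+1)$.

Let $\Lambda$ be a lineage or another track. Say that it *crosses* the track $\Gamma$ at $r$ if

$$(\Lambda(r)-\Gamma(r))\,(\Lambda(r+1)-\Gamma(r+1))\le0 .$$

Then $|\Lambda(r)-\Gamma(r)|\le5$. By safety, $(\Lambda(r),r)$ is good and has a good predecessor, so a lineage does not restart there. Both sequences thus have increments in $\{1,\dots,5\}$ at $r$, and all four sites are good.

The numbers $\Gamma(r+1)-\Lambda(r)$ and $\Lambda(r+1)-\Gamma(r)$ lie between these two increments. Each earlier site is therefore a predecessor of both later sites. Whenever the sites involved are not fictitious, this gives

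$$\lambda_\Lambda(r)\le\lambda_\Gamma(r+1),\qquad\lambda_\Gamma(r)\le\lambda_\Lambda(r+1). \tag{10}$$

On the ring, the same holds for crossings modulo $2n$.

**Step 4: Lineages reach the oldest label.** Let $\mu$ be the smallest label in row $m-n$, taken over all stations. No later row contains a smaller label. Assume that $A(b,m)$ occurs.

Since $\mu\le\lambda_{\Gamma_2}(n)\le\lambda_{\Gamma_2}(7n)$, the label $\mu$ was created no later than row $m-7n$. Let $\Lambda^*$ be the lineage of a site in row $m-n$ with label $\mu$. It consists of copies and carries $\mu$ for $n\le r\le7n$. In particular, it is on the ring for $r\ge2n$. Both tracks are at positions $j\ge2n$ for $r\ge n$.

Over any $3n$ steps, $\Gamma_4-\Gamma_2$ increases by at least $4n$. On $[4n,7n]$, one of $\Gamma_4-\Lambda^*$ and $\Lambda^*-\Gamma_2$ therefore increases by at least $2n$. So $\Lambda^*$ crosses one of the tracks modulo $2n$, and by (10) that track has label at most $\mu$ for $r\le4n$. On $[n,4n]$, the two tracks cross each other modulo $2n$. Hence both have label at most $\mu$ at all their non-fictitious sites with $r\le n$.

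Now let $\Lambda$ be the lineage of $(b,m)$, and let $1\le L\le n$. We have

$$\Gamma_4(0)\le\Lambda(0)=0\le\Gamma_2(0).$$

If $F_2(L),F_4(L)\le L$, then $\Gamma_2(L)\le3L\le\Gamma_4(L)$. So at some $r<L$, either $\Lambda$ crosses $\Gamma_2$, or it crosses $\Gamma_4$ with $\Gamma_4(r+1)\ge\Lambda(r+1)\ge0$. In both cases the track's site at $r+1$ is not fictitious. By (10), $\lambda_\Lambda(r)\le\mu$, and hence $\lambda_\Lambda(r)=\mu$.

**Step 5: The errors.** For stations $b,b'$, let $T$ be the least $L$ such that the lineages of $(b,m)$ and $(b',m)$ have a label in common within rows $m-L,\dots,m$. Put $T=m$ if there is no such $L$. The label $\mu$ does not depend on the station, so Step 4 and (9) give

$$\mathbb P\{T>L\}\le Cn6^{-n}+C6^{-L}\le Ce^{-cL},\qquad1\le L\le n .$$

For larger $L$, use the starting rows $m,\ m-8n,\ m-16n,\dots$. The two lineages stay on the orbits of $b$ and $b'$, which contain at most $6n$ stations. For each starting row $m'\ge8n$, the events $A(\cdot,m')$ hold at all these stations except with probability $Cn^26^{-n}\le e^{-n}$. When they hold, the lineages reach a common label within the next $n$ rows. Different starting rows use disjoint blocks, so $\mathbb P\{T>8nk\}\le e^{-nk}$. Altogether,

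$$\mathbb P\{T\ge L\}\le Ce^{-cL}\qquad\text{for all }L .$$

The difference $\tilde H(b,m)-\tilde H(b',m)$ is a signed sum of restart errors on the two lineages, at most $T$ rows back. After $r$ steps, a lineage is at one of at most $5r+1$ specified sites. By Lemma 1 and the Cauchy–Schwarz inequality, the restart error $J$ at any specified site satisfies $\|J\,\mathbf 1\{T\ge r\}\|\le C\,\mathbb P\{T\ge r\}^{1/4}$. Therefore

$$\|\tilde H(b,m)-\tilde H(b',m)\|\le C\sum_{r\ge0}(5r+1)e^{-cr/4}\le C .$$

Also, $\tilde H(b,m)$ equals one of six specified errors in row $m-1$, plus possibly one restart error. Thus the same bound holds between consecutive rows. Finally, $\tilde h_i(t)$ differs from the error of its station by a sum of $\eta$ along a path of bounded length. This proves (6), and Lemma 2 completes the proof. ∎

### Proof of Theorem 4

The proof of Lemma 1 also covers the added noise, uniformly for $\varepsilon\le1$. The logarithmic upper bounds in Lemma 4 and Theorem 2 use no circuit tests, so they remain valid.

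For the lower bound in statement 1, repeat the proof of Theorem 1 with $\phi=\phi_0$. Cancel the deformation on every received edge by shifting its Gaussian error. Then $\mathbb E\Sigma^2\le C\varepsilon^{-2}\log n$, which gives the claim. For statement 2, repeat that proof without shifting the added errors, and include them in the conditioning.

For statement 3, we modify the estimator in each triangle $\Delta$ of Lemma 4. Partition the lattice vertices into squares of side $R$, and keep the squares contained in $\Delta$. Within each kept square, accept a circuit if all its readings are received and their signed sum has absolute value at most $\sqrt\varepsilon$.

Apply Lemma 3 to the accepted circuits to obtain a flow $\theta^\varepsilon$. Let $\theta^0$ be the flow obtained in the same way from the fault-free circuits. In a square $Q$, both flows are bounded by $C_R\theta_Q$, where $\theta_Q=\max_{e\in Q}|\theta_e|$. This holds because only finitely many linear rerouting maps can occur.

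The errors of $Y$ now have the form $\eta^\varepsilon=\eta+\varepsilon\eta'$, where $\eta'$ comes from standard Gaussian reading errors and also satisfies Lemma 1. The estimation error is

$$\langle\theta^0,\eta\rangle+\varepsilon\langle\theta^0,\eta'\rangle+\sum_QD_Q,\qquad D_Q=\sum_{e\in Q}(\theta^\varepsilon_e-\theta^0_e)\eta^\varepsilon_e . \tag{11}$$

*First term.* The bound (8) applies with $\rho_e$ equal to the distance from $e$ to the boundary of its square, and with $\rho_e=0$ outside the kept squares. The flow $\theta$ is bounded by $C/(1+r)$ at distance $r$ from the apex. Edges within distance $2R$ of the boundary of $\Delta$ therefore contribute at most $C_R$. Elsewhere this envelope varies by a bounded factor over each square and its adjacent edges, and the average of $(1+\rho_e)^{-\beta}$ there is at most $CR^{-\beta}$. The mean square of the first term is thus at most

$$C_R+CR^{-\beta}\log(n+1).$$

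*Second term.* By Lemma 1, its mean square is at most $C_R\varepsilon^2\log(n+1)$.

*Third term.* Fix $R$ and let $\varepsilon\to0$. A fault-free circuit is accepted with probability tending to one. Any other circuit is accepted with probability tending to zero, because the fault errors have densities. Hence $\mathbb P\{D_Q\ne0\}=o(1)$, uniformly in $Q$.

The variables $(\eta_e^\varepsilon)^2$ are uniformly integrable. Indeed, $|\eta^\varepsilon_e|$ is at most $C(1+\ell_e)$ times a sum of $O(1+\ell_e)$ absolute reading errors and one-period Brownian oscillations. These are bounded by square-integrable variables with finitely many laws, independent of $\omega$, and $\ell_e$ has a uniform geometric tail. It follows that $\|D_Q\|\le o(1)\,\theta_Q$.

Let $Q,Q'$ be at a large distance $r$. Multiply $D_Q$ by the indicator that $\ell_e\le r/8$ for all $e\in Q$, and do the same for $D_{Q'}$. The resulting variables depend on disjoint sets of statuses, errors and Brownian increments, so they are independent. The truncation changes $D_Q$ by at most $C_R\theta_Qe^{-cr}$ in norm. Therefore, for all pairs of squares,

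$$|\operatorname{Cov}(D_Q,D_{Q'})|\le\theta_Q\theta_{Q'}\min\{o(1),\,C_Re^{-cr}\}.$$

Summing over the relative position of the squares and using dominated convergence gives

$$\operatorname{Var}\sum_QD_Q\le o(1)\sum_Q\theta_Q^2\le o(1)\log(n+1).$$

The mean of $\sum_QD_Q$ is a deterministic number, fixed by the sensor model and the triangle. We subtract it from the estimate.

Choosing first $R$ large and then $\varepsilon$ small makes the coefficient of $\log(n+1)$ in the mean square error arbitrarily small. The construction in the proof of Theorem 2 multiplies this bound by a constant independent of $R$ and $\varepsilon$, and adds a constant. Statement 3 follows. ∎
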